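\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Identification of deterministic drifts from a single terminal law]{Identification of deterministic drifts from a single terminal law in SDEs with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
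We study the equation $dX=[a(t)X+u(t)]dt+X\,dW$, where $a$ is known and $u$ is an unknown deterministic function. We prove that, if the initial value is a non-zero constant, the law of the single random variable $X(T)$ determines that constant and the whole function $u$ on $(0,T)$. Uniqueness holds among the integrable drifts that satisfy a regularity condition near $t=0$, which is met by functions of bounded variation and by almost all paths of continuous semimartingales. Moreover, the first time at which two such drifts differ is given by the exponential rate of agreement of their terminal moments. For nonlinear equations with asymptotically linear coefficients, we obtain uniqueness among all integrable drifts when the initial law is known and its upper moments are finite and of at least lognormal growth. Finally, in the linear case with non-zero initial value, a stochastic drift that is independent of $W$ and uniformly bounded in $BV$ has exactly one best deterministic substitute for the high moments within the regularity class above. In general it is not the expected value.
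\end{abstract}

\maketitle

\section{Introduction}

A deterministic control acts in the same way on every realization of a stochastic differential equation (SDE). What it steers is therefore the law of the state, through a bilinear Fokker--Planck equation. One may ask which states of a bilinear equation can be reached. There is a classical obstruction \cite{BMS}, and there are positive results for parabolic equations with discrete spectrum \cite{ACU}. This paper concerns the complementary question of how many controls lead to the same law.

Ascione and D'Onofrio \cite{AD} studied the linear equation
\begin{equation}\label{eq:lin}
\begin{cases}
dX(t)=[a(t)X(t)+u(t)]dt+X(t)dW(t), & t\in[0,T],\\
X(0)=x_0,
\end{cases}
\end{equation}
as a substitute for the same equation with a stochastic drift $z$ in place of the deterministic function $u$. They derived optimality conditions for a pathwise cost and found that the multiplicative noise changes the answer known for additive noise \cite{ADKP}. They also gave conditions under which their approximating processes converge in distribution, even though the drifts are only known to converge weakly. It is then natural to ask how much freedom is left in $u$ once a distribution is prescribed.

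With additive noise almost all of it is left, since the law of $X(T)$ depends on $(x_0,u)$ through a single real number. We show that with multiplicative noise, under a mild condition at the initial time, none is left. Let $\cU$ be the class of integrable drifts of Definition \ref{def:U}. It restricts $u$ only on an arbitrarily short initial interval, where bounded variation suffices, and it contains almost every path of any continuous semimartingale. Our main result, Theorem \ref{thm:main}, states that
\[
(x_0,u)\longmapsto \mathrm{Law}(X(T))\quad\text{is injective on }(\R\setminus\{0\})\times\cU .
\]
It also locates each part of the drift in the terminal law. Let $X_1,X_2$ start from the same $x_0\ne0$, and let their drifts $u_1\neq u_2$ in $\cU$ agree up to time $\tau$ and no longer. Then
\begin{equation}\label{eq:intro}
\limsup_{n\to\infty}\frac1n\log\left|\frac{\E[X_1(T)^n]}{\E[X_2(T)^n]}-1\right|=-\tau .
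\end{equation}
Only one marginal is observed, and the noise is not observed. The drift could be read off at once from the means at all times, whereas the terminal moments depend on it nonlinearly.

The phenomenon does not depend on an explicit solution formula. Theorem \ref{thm:nonlin} treats nonlinear equations whose coefficients are asymptotically linear at $+\infty$, with a known initial law having all moments. If its upper moments grow at least like lognormal ones, the upper tail of $X(T)$ determines $u$ among all integrable functions. Otherwise it still distinguishes any two drifts that are ordered near $t=0$, provided the smaller solution is immediately unbounded above.

We then return to the approximation problem of \cite{AD}, with the agreement of high moments as criterion. Suppose that $x_0\ne0$ and that $z$ is independent of $W$ and uniformly bounded in $BV$. Theorem \ref{thm:best} shows that exactly one $\overline u\in\cU$ reproduces the $n$-th terminal moment with relative error $O(e^{-nT})$. It starts from $x_0\log\E[e^{z(0)/x_0}]$, while the best drift in mean square is $\E[z(\cdot)]$ \cite[Section 6.3]{AD}.

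To our knowledge these identification results are new. Most work on the identification of SDEs concerns autonomous coefficients observed at a range of times; see \cite{CR,Guan,YL}. A single marginal is prescribed in \cite{EHJT}, where the question is the existence of a time-homogeneous diffusion. The inverse source theorem for stochastic parabolic equations in \cite[Section 2.9]{LW} uses pathwise boundary and terminal measurements. For square-root noise, the logarithm of the Laplace transform of $X(T)$ is affine in the drift \cite{Mag}, so the corresponding problem is linear. For \eqref{eq:lin}, the variable $X(T)$ is a weighted exponential functional of Brownian motion; the classical case of exponential weights is surveyed in \cite{MY}.

The closest model for \eqref{eq:intro} comes from spectral theory. It is Simon's local Borg--Marchenko theorem \cite{Simon}, and the amplitude of Section \ref{sec:best} imitates his $A$-function. We also use Mikusi\'nski's theorem on bounded moments \cite{Mik}, and Lemma \ref{lem:glue} is in the spirit of the Ramis--Sibuya theorem of asymptotic analysis. The main difficulty lies at the initial time. There the nonlinear terms of the $n$-th moment carry growing powers of $n$ and are not exponentially smaller than the linear one. We control them by continuing the moments to complex orders with exponentially large imaginary part.

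Section \ref{sec:lin} introduces the moments and the class $\cU$. Section \ref{sec:after} shows that agreement of two drifts propagates in time and proves the nonlinear theorem. Section \ref{sec:germ} deals with the initial time and proves the main theorem. The approximation problem is solved in Section \ref{sec:best}. Section \ref{sec:ex} gives applications to conditional laws, stochastic evolution equations and Asian options. Two facts of a classical nature are proved in the Appendix.

\section{The linear equation and the identification problem}\label{sec:lin}

\subsection{The terminal moments}
Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\cF,\cF_t,\bP)$. Fix $T>0$ and $a\in L^\infty(0,T)$, and set
\[
A(t)=\int_0^ta(r)dr,\qquad G(t)=e^{W(t)-t/2},\qquad \lambda_p=\frac{p(p-1)}2,
\]
so that $\E[G(t)^p]=e^{\lambda_pt}$ and $\lambda_{p+1}=\lambda_p+p$. The letters $n,p,j$ denote positive integers, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $x_\pm=\max\{\pm x,0\}$. Drifts that agree almost everywhere are identified.

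For $u\in L^1(0,T)$ the solution of \eqref{eq:lin} is \cite[Proposition 2.1]{AD}
\begin{equation}\label{eq:sol}
\cS_{x_0}u(t)=G(t)e^{A(t)}\Big(x_0+\int_0^t\frac{e^{-A(r)}}{G(r)}u(r)dr\Big).
\end{equation}
Write $m_n(x_0,u)=\E[(\cS_{x_0}u(T))^n]$. We call $a=0$, $x_0=1$ the \emph{normalized case}, and in that case we put $N_n(u)=e^{-\lambda_nT}m_n(1,u)$. The same notation is used for random drifts. For general $a$ and $x_0\neq0$,
\begin{equation}\label{eq:norm}
m_n(x_0,u)=x_0^n\,e^{nA(T)+\lambda_nT}\,N_n(e^{-A}u/x_0).
\end{equation}

\begin{lem}\label{lem:basic}
In the normalized case, let $u\in L^1(0,T)$, $X=\cS_1u$ and $\varepsilon_p=\int_0^T|u(r)|e^{-(p-1)r/2}dr$. Then $\varepsilon_p\to0$ and, for $t\in[0,T]$,
\begin{equation}\label{eq:size}
\E[X(t)_+^p]=e^{\lambda_pt+o(p)},\qquad \E[X(t)_-^p]\le\varepsilon_p^p\,e^{\lambda_pt}.
\end{equation}
In particular $N_n(u)$ is positive for large $n$, and $N_n(u)=e^{o(n)}$. Moreover,
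\begin{equation}\label{eq:tilt}
N_n(u)=\E\Big[\Big(1+\int_0^Tu(t)e^{-(n-1)t}G(t)dt\Big)^n\Big].
\end{equation}
\end{lem}

\begin{proof}
Dominated convergence gives $\varepsilon_p\to0$. Since $\|G(t)/G(r)\|_p=e^{(p-1)(t-r)/2}$, Minkowski's inequality gives $\|X(t)-G(t)\|_p\le\varepsilon_p\|G(t)\|_p$. Both $|X_+-G|$ and $X_-$ are at most $|X-G|$, and \eqref{eq:size} follows. Under the probability with density $e^{-\lambda_nT}G(T)^n$, the process $B(t)=nt-W(t)$ is a Brownian motion on $[0,T]$, and $1/G(t)=e^{-(n-1)t}e^{B(t)-t/2}$. Together with \eqref{eq:sol}, this proves \eqref{eq:tilt}.
\end{proof}

For $u_1,u_2\in L^1(0,T)$ define
\[
\tau(u_1,u_2)=\max\{t\in[0,T]:\ u_1=u_2\text{ a.e. on }(0,t)\}.
\]
We shall detect this time by means of Mikusi\'nski's theorem \cite{Mik}, whose short proof is recalled in Appendix \ref{app}.

\begin{lem}\label{lem:mik}
Let $f\in L^1(0,L)$ and $0<c\le L$. If $\int_0^Lf(t)e^{-nt}dt=O(e^{-cn})$ as $n\to\infty$, then $f=0$ a.e. on $(0,c)$.
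\end{lem}

\subsection{A class of drifts}

\begin{defn}\label{def:U}
A function $u\in L^1(0,T)$ belongs to $\cU$ if, for some $\epsilon\in(0,T]$, it is essentially bounded on $(0,\epsilon)$ and
\begin{equation}\label{eq:U}
\sup_{0\le t\le\epsilon}\Big|\int_0^tu(r)e^{-iyr}dr\Big|=O\Big(\frac{\sqrt{\log y}}{y}\Big),\qquad y\to+\infty .
\end{equation}
\end{defn}

The logarithm is there to admit typical stochastic drifts. The next statement is also proved in Appendix \ref{app}.

\begin{prop}\label{prop:U}
The class $\cU$ is a vector space, stable under multiplication by Lipschitz functions. It contains every integrable function that has bounded variation on some interval $[0,\epsilon]$, and almost every path of any continuous semimartingale.
\end{prop}

We will use the exponential inequality for continuous martingales \cite[Exercise IV.3.16]{RY}, applied to real and imaginary parts. If $M$ is a continuous local martingale and $Z=\int h\,dM$, with $h$ complex and $\int|h|^2d\langle M\rangle\le B$ for a constant $B>0$, then
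\begin{equation}\label{eq:bern}
\bP\big(\sup\nolimits_t|Z(t)|>x\big)\le4e^{-x^2/(4B)},\qquad \E[e^{q|Z(t)|}]\le5e^{2q^2B}\qquad(x,q>0).
\end{equation}
The second bound follows from the first, because $q|Z|\le|Z|^2/(8B)+2q^2B$.

\section{Identification after the initial time}\label{sec:after}

The arguments of this section do not need linearity. For $u\in L^1(0,T)$ let $X_u$ solve
\begin{equation}\label{eq:nonlin}
dX(t)=[b(t,X(t))+u(t)]dt+\sigma(t,X(t))dW(t),\qquad X(0)=X_0,
\end{equation}
under the following hypotheses.
\begin{itemize}
\item[(\emph{H1})] $X_0$ is $\cF_0$-measurable and has finite moments of all orders. The functions $b,\sigma$ are Borel and of class $C^1$ in $x$, and $b(\cdot,0)$, $\sigma(\cdot,0)$, $b_x$, $\sigma_x$ are bounded.
\item[(\emph{H2})] There are $a\in L^\infty(0,T)$, $\delta\in(0,1)$ and $C>0$ such that
\[
|b_x(t,x)-a(t)|+|\sigma_x(t,x)-1|\le Cx^{-\delta},\qquad t\in[0,T],\ x\ge1 .
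\]
\end{itemize}
The substitution $X\mapsto e^{-A}X$ preserves these hypotheses, replaces $a$ by $0$ and multiplies $u$ by $e^{-A}$. We therefore assume (\emph{H1}), (\emph{H2}) and $a=0$ in the three preliminary statements below. Then
\begin{equation}\label{eq:coef}
|b|+|\sigma-x|\le C(1\vee x)^{1-\delta},\qquad |b_x|+|\sigma_x-1|\le C(1\vee x)^{-\delta},\qquad x\ge0 .
\end{equation}
For $r\ge t$ let $\Phi_u(r,t)>0$ solve the linearized equation
\[
d_r\Phi_u=\Phi_u\,[b_x(r,X_u(r))dr+\sigma_x(r,X_u(r))dW(r)],\qquad \Phi_u(t,t)=1 .
\]
By (\emph{H1}), $X_u$ and $\Phi_u$ have moments of all orders.

\begin{lem}\label{lem:gron}
Let $p\ge3$ and $R\ge1$ satisfy $p^2R^{-\delta}\le1$. For $k\in\{0,1\}$ and $0\le t\le r\le T$,
\[
\Big|e^{-(\lambda_p+kp)(r-t)}\E[X_u(r)_+^p\Phi_u(r,t)^k]-\E[X_u(t)_+^p]\Big|\le Cp^2R^{-\delta}\big(\E[X_u(t)_+^p]+R^p\big),
\]
where $C$ depends only on $b$, $\sigma$, $T$ and a bound for $\|u\|_{L^1}$.
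\end{lem}

\begin{proof}
Let $f(x)=x_+^p$. By It\^o's formula, the drift of $f(X_u)\Phi_u^k$ is $\Phi_u^k$ times
\[
(b+u)f'+\tfrac12\sigma^2f''+k(\sigma\sigma_xf'+b_xf).
\]
This expression vanishes for $x\le0$. By \eqref{eq:coef}, for $x>0$ it differs from $(\lambda_p+kp)f$ by at most
\[
Cp^2(1+|u|)(1\vee x)^{p-\delta}\le Cp^2R^{-\delta}(1+|u|)(f(x)+R^p).
\]
Since $\E[\Phi_u(r,t)]\le C$, the function $g(r)=e^{-(\lambda_p+kp)(r-t)}\E[f(X_u(r))\Phi_u(r,t)^k]$ satisfies
$|g'|\le Cp^2R^{-\delta}(1+|u|)(g+R^p)$. Gronwall's lemma gives $g(r)+R^p\le C(g(t)+R^p)$, and it remains to integrate the bound on $g'$.
\end{proof}

We say that a sequence $M_p$ has \emph{lognormal growth} if $M_p\ge e^{\gamma p^2}$ for some $\gamma>0$ and all large $p$.

\begin{lem}\label{lem:growth}
If $X_u(t_0)$ is not essentially bounded above, then $\E[X_u(t)_+^p]$ has lognormal growth for every $t\in(t_0,T]$.
\end{lem}

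\begin{proof}
Let $V(t)=X_u(t)-\int_0^tu$. By \eqref{eq:coef} there is $K>\|u\|_{L^1}$ such that $\sigma(t,X_u)\ge V/2$ and $|b(t,X_u)|\le V$ whenever $V>K$. On this set put $\varrho=V/(V-K)\ge1$. For large $p$, the drift of $(V-K)_+^p$ is at least
\[
\Big(\frac{p(p-1)}8\varrho^2-p\varrho\Big)(V-K)_+^p\ge\frac{p^2}{10}(V-K)_+^p .
\]
Hence $\E[X_u(t)_+^p]\ge\E[(V(t)-K)_+^p]\ge e^{p^2(t-t_0)/10}\,\bP(V(t_0)>K+1)$.
\end{proof}

Now fix $u_1,u_2\in L^1(0,T)$. Set $v=u_1-u_2$, $X^\theta=X_{u_2+\theta v}$, $\Phi^\theta=\Phi_{u_2+\theta v}$ and
\[
\Delta_p=\E[X_{u_1}(T)_+^{p+1}]-\E[X_{u_2}(T)_+^{p+1}],\qquad M_p(t)=\int_0^1\E[X^\theta(t)_+^p]d\theta .
\]
The difference quotients of $X^\theta$ in $\theta$ solve linear SDEs whose coefficients are bounded and converge in measure. Thus, in every $L^q(\Omega)$ with $q<\infty$,
\begin{equation}\label{eq:dtheta}
\partial_\theta X^\theta(t)=\int_0^tv(r)\Phi^\theta(t,r)dr .
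\end{equation}
Integrating in $\theta$ we obtain
\begin{equation}\label{eq:Delta}
\Delta_p=(p+1)\int_0^Tv(t)K_p(t)dt,\qquad K_p(t)=\int_0^1\E[X^\theta(T)_+^p\,\Phi^\theta(T,t)]d\theta\ge0 .
\end{equation}
The kernel $K_p$ depends on both unknown drifts. However, once the solution has developed a lognormal tail, it is a multiple of $e^{-pt}$ up to an exponentially small relative error.

\begin{prop}\label{prop:kernel}
Suppose that $M_p(t_0)$ has lognormal growth. Then there is $c>0$ such that, uniformly in $t\in[t_0,T]$,
\begin{equation}\label{eq:kernel}
K_p(t)=e^{\lambda_{p+1}(T-t_0)}M_p(t_0)\,e^{-p(t-t_0)}\big(1+O(e^{-cp})\big).
\end{equation}
If moreover $t_0=\tau(u_1,u_2)<T$, then
\begin{equation}\label{eq:rate0}
\limsup_{p\to\infty}\frac1p\log\frac{|\Delta_p|}{e^{\lambda_{p+1}(T-t_0)}M_p(t_0)}=0 .
\end{equation}
\end{prop}

\begin{proof}
Take $R=e^{\gamma p}$, so that $R^p\le M_p(t_0)$ and $p^2R^{-\delta}=O(e^{-cp})$ with $c=\gamma\delta/2$. We integrate Lemma \ref{lem:gron} in $\theta$. With $k=0$ on $[t_0,t]$ it gives
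\[
M_p(t)=e^{\lambda_p(t-t_0)}M_p(t_0)(1+O(e^{-cp})).
\]
In particular $R^p\le2M_p(t)$ for large $p$. With $k=1$ on $[t,T]$ it then gives
\[
K_p(t)=e^{\lambda_{p+1}(T-t)}M_p(t)(1+O(e^{-cp})).
\]
This proves \eqref{eq:kernel}. If $t_0=\tau(u_1,u_2)$, the quotient in \eqref{eq:rate0} equals
\[
(p+1)\Big|\int_{t_0}^Tv(t)e^{-p(t-t_0)}dt+O(e^{-cp})\Big| ,
\]
which is $O(p)$. If it were exponentially small, Lemma \ref{lem:mik} would make $v$ vanish on a right neighbourhood of $t_0$, against the definition of $\tau(u_1,u_2)$.
\end{proof}

\begin{thm}\label{thm:nonlin}
Let (H1) and (H2) hold and let $u_1,u_2\in L^1(0,T)$. Assume one of the following:
\begin{itemize}
\item[(a)] $\E[(X_0)_+^p]$ has lognormal growth;
\item[(b)] $u_1\ge u_2$ a.e. on some interval $(0,\epsilon)$, and $X_{u_2}(t)$ is essentially unbounded above for all small $t>0$.
\end{itemize}
If $\bP(X_{u_1}(T)>x)=\bP(X_{u_2}(T)>x)$ for all large $x$, then $u_1=u_2$ a.e. on $(0,T)$.
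\end{thm}

\begin{proof}
The reduction to $a=0$ preserves all the assumptions. If the tails agree beyond $K>0$, then $|\Delta_p|\le K^{p+1}$. Suppose that $\tau=\tau(u_1,u_2)<T$, and note that $M_p(\tau)=\E[X_{u_2}(\tau)_+^p]$. If (a) holds, or if $\tau>0$, this sequence has lognormal growth, by assumption or by Lemma \ref{lem:growth}. This contradicts \eqref{eq:rate0}.

It remains to consider (b) with $\tau=0$. Choose $0<t_0<t_1<\epsilon$ with $\int_{t_0}^{t_1}v>0$. By \eqref{eq:dtheta} we have $X^\theta(t_0)\ge X_{u_2}(t_0)$, so $M_p(t_0)$ has lognormal growth. Since $vK_p\ge0$ on $(0,\epsilon)$, equations \eqref{eq:Delta} and \eqref{eq:kernel} give, for large $p$,
\[
\Delta_p\ge(p+1)e^{\lambda_{p+1}(T-t_0)}M_p(t_0)\Big(\tfrac12e^{-p(t_1-t_0)}\int_{t_0}^{t_1}v-2e^{-p(\epsilon-t_0)}\|v\|_{L^1}\Big)\ge e^{\gamma p^2-Cp}.
\]
This contradicts $|\Delta_p|\le K^{p+1}$.
\end{proof}

\begin{rmk}
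Case (a) includes every lognormal initial law and puts no restriction on the drifts. The ordering in (b) holds, after relabelling, whenever $u_1-u_2$ is real analytic on a closed interval $[0,\epsilon]$. In particular it holds for arbitrary integrable inputs that are switched on after a positive delay.
\end{rmk}

For the linear equation we obtain the exact rate.

\begin{cor}\label{cor:rate}
If $u_1,u_2\in L^1(0,T)$ and $0<\tau(u_1,u_2)<T$, then
\begin{equation}\label{eq:rateN}
\limsup_{n\to\infty}\frac1n\log|N_n(u_1)-N_n(u_2)|=-\tau(u_1,u_2).
\end{equation}
\end{cor}

\begin{proof}
Consider the normalized case and write $\tau=\tau(u_1,u_2)$. By \eqref{eq:size}, $M_p(\tau)=e^{\lambda_p\tau+o(p)}$. Thus \eqref{eq:rate0} applies, and its denominator is $e^{\lambda_{p+1}T-p\tau+o(p)}$. Again by \eqref{eq:size}, for every $L>0$ we have
$e^{-\lambda_{p+1}T}\Delta_p=N_{p+1}(u_1)-N_{p+1}(u_2)+O(e^{-Lp})$.
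\end{proof}

\section{Identification at the initial time}\label{sec:germ}

When the initial value is deterministic, Proposition \ref{prop:kernel} is not available at $t_0=0$, and the difference of two drifts may change sign infinitely often there. We deal with this by letting the exponent in \eqref{eq:tilt} become complex. This requires stopping $G$, so we obtain a sequence of holomorphic functions that almost agree with each other. The next lemma transfers smallness of such a sequence from the integers to vertical lines.

\begin{lem}\label{lem:glue}
For $j\ge j_0$, let $F_j$ be holomorphic in a neighbourhood of $\{\re s\ge j\}$. Suppose that, with constants $C,c>0$ independent of $j$,
\begin{itemize}
\item[(i)] $|F_j(s)|\le C|s|^{1/2}$ for $\re s\ge j$;
\item[(ii)] $|F_{j+1}(s)-F_j(s)|\le C|s|^{1/2}e^{-cj}$ for $\re s\ge j+1$;
\item[(iii)] $|F_j(j+1)|\le Ce^{-cj}$.
\end{itemize}
Then $|F_j(s)|\le C'|s|^2e^{-cj/2}$ for $\re s=j+1$, with $C'$ independent of $j$.
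\end{lem}

\begin{proof}
For $t\ge0$ define
\[
f_j(t)=\frac1{2\pi i}\int_{\re s=j}e^{st}F_j(s)s^{-2}ds .
\]
By (i), $|f_j(t)|\le Ce^{jt}$, and Cauchy's formula gives $F_j(s)s^{-2}=\int_0^\infty e^{-st}f_j(t)dt$ for $\re s>j$. Moving the line of integration to $\re s=j+1$ and using (ii), we get
\[
|f_{j+1}(t)-f_j(t)|\le Ce^{(j+1)(t-c)} .
\]
Hence $f_j$ converges uniformly on $[0,c/2]$ to a function $f$, and $|f(t)-f_j(t)|\le Ce^{j(t-c)}$ there. For $t\ge c/2$, the same estimate gives
\[
|f_j(t)|\le C\sum_{k=j_0}^je^{k(t-c/2)}e^{-kc/2}\le Ce^{j(t-c/2)} .
\]
It follows that
\[
\Big|F_j(s)s^{-2}-\int_0^{c/2}e^{-st}f(t)dt\Big|\le Ce^{-cj/2},\qquad \re s=j+1 .
\]
Take $s=j+1$. Then (iii) and Lemma \ref{lem:mik} show that $f=0$, and the last display becomes the claim.
\end{proof}

\begin{prop}\label{prop:germ}
Let $u_1,u_2\in\cU$. If $N_n(u_1)-N_n(u_2)=O(e^{-cn})$ for some $c>0$, then $\tau(u_1,u_2)>0$.
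\end{prop}

\begin{proof}
\emph{Step 1: localization.}
By Corollary \ref{cor:rate}, replacing $u_i$ by $u_i\mathbf 1_{[0,\epsilon]}$ changes $N_n(u_i)$ by $O(e^{-n\epsilon/2})$. After decreasing $c$, we may therefore assume that $c\le1/4$ and that, for some $\epsilon\le\min\{1,T\}$, the functions $w_i(t)=e^tu_i(t)$ vanish outside $[0,\epsilon]$, are bounded, satisfy \eqref{eq:U} and have $\|w_i\|_{L^1}\le1/16$.

Let $w$ be either of them and set
\[
U_s(t)=\int_t^\epsilon w(r)e^{-sr}dr,\qquad \widehat w(s)=U_s(0).
\]
We have
\begin{equation}\label{eq:Us}
|U_s(t)|\le Ce^{-t\re s}\frac{\sqrt{\log|s|}}{|s|},\qquad \re s\ge2,\ 0\le t\le\epsilon .
\end{equation}
For $|\im s|\le\re s$ this follows from the boundedness of $w$. Otherwise it follows from \eqref{eq:U}, integrating by parts against the decreasing function $e^{-r\re s}$.

\emph{Step 2: moments of complex order.}
Let $\rho_j=\inf\{t\ge0:G(t)\ge2e^{jt/2}\}$. This is the first time at which $W(t)-(j+1)t/2$ reaches $\log2$, so $\bP(\rho_j<\infty)=2^{-j-1}$. Integration by parts gives
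\[
\xi_j(s):=\int_0^\epsilon w(t)e^{-st}G(t\wedge\rho_j)dt=\widehat w(s)+\eta_j(s),\qquad
\eta_j(s):=\int_0^{\epsilon\wedge\rho_j}U_s(t)G(t)dW(t).
\]
For $\re s>j/2$ we have $|\xi_j(s)|\le1/8$. Thus, using principal branches,
\[
H_j(s)=\E[(1+\xi_j(s))^s]
\]
is holomorphic in that half-plane. By \eqref{eq:Us},
\begin{equation}\label{eq:bracket}
|s|^2\int_0^{\epsilon\wedge\rho_j}|U_s(t)|^2G(t)^2dt\le\frac{C\log|s|}{j},\qquad \re s\ge j\ge2 .
\end{equation}
Since $|(1+\xi_j)^s|\le e^{2|s\widehat w|+2|s\eta_j|}$, the bounds \eqref{eq:bern}, \eqref{eq:Us} and \eqref{eq:bracket} yield
\[
\|(1+\xi_j(s))^s\|_2\le C\exp\Big(C\sqrt{\log|s|}+\frac{C\log|s|}j\Big)\le C|s|^{1/2},\qquad \re s\ge j\ge j_0,
\]
for a suitable $j_0$. On $\{\rho_j=\infty\}$, both $\xi_j$ and $\xi_{j+1}$ equal the unstopped integral $\xi_\infty$. By \eqref{eq:tilt}, $N_n=\E[(1+\xi_\infty(n))^n]$, and Minkowski's inequality gives $\|1+\xi_\infty(n)\|_{2n}\le17/16$. Therefore, by the Cauchy--Schwarz inequality,
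\begin{align*}
|H_{j+1}(s)-H_j(s)|&\le C|s|^{1/2}2^{-j/2},\qquad \re s\ge j+1,\\
|N_n-H_{n-1}(n)|&\le2^{-n/2}\big((17/16)^n+Cn^{1/2}\big)\le Ce^{-n/4}.
\end{align*}
Let a superscript $i$ refer to $w=w_i$. We have shown that $F_j=H_j^1-H_j^2$ satisfies the assumptions of Lemma \ref{lem:glue}. For $\beta\in(0,c/8]$, to be chosen later, let $\Gamma_n$ be the segment $\{\re s=n,\ |s|\le e^{\beta n}\}$. Then
\begin{equation}\label{eq:Hclose}
|H^1_{n-1}(s)-H^2_{n-1}(s)|\le Ce^{-cn/4},\qquad s\in\Gamma_n .
\end{equation}

\emph{Step 3: extraction of the linear term.}
From now on $n$ is large, $s\in\Gamma_n$, and the constants $C$ do not depend on $\beta$, $n$ or $s$. Put
\[
\zeta_i=\frac{\eta^i_{n-1}(s)}{1+\widehat w_i(s)},\qquad D_i=\E[(1+\zeta_i)^s].
\]
Then $|\zeta_i|\le1/5$, $\E[\zeta_i]=0$ and $H^i_{n-1}=(1+\widehat w_i)^sD_i$. By \eqref{eq:bracket}, the estimates \eqref{eq:bern} apply to $s\zeta_i$ with $B=C\beta$. Hence $s\zeta_i$ and
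\[
Y=\exp(2|s|\max\{|\zeta_1|,|\zeta_2|\})-1
\]
have $L^2(\Omega)$ norm at most $C\sqrt\beta$.

The function $\psi(\zeta)=(1+\zeta)^s-1-s\zeta$ satisfies $|\psi'(\zeta)|\le|s|(e^{2|s\zeta|}-1)$ for $|\zeta|\le1/5$. Since $D_i=1+\E[\psi(\zeta_i)]$, we get
\begin{equation}\label{eq:D}
|D_i-1|\le\E[|s\zeta_i|Y]\le C\beta,\qquad |D_1-D_2|\le|s|\,\E[|\zeta_1-\zeta_2|Y]\le C\sqrt\beta\,|s|\,\|\zeta_1-\zeta_2\|_2 .
\end{equation}
Take $\beta$ so small that $|D_i-1|\le1/2$. Then $H^i_{n-1}=e^{h_i}$, where
\[
h_i=s\log(1+\widehat w_i)+\log D_i
\]
is continuous on $\Gamma_n$, and $|h_i|\le C\sqrt n$ by \eqref{eq:Us}. By \eqref{eq:Hclose}, $|e^{h_1-h_2}-1|\le e^{-cn/8}$. The segment $\Gamma_n$ is connected and $h_1-h_2$ is real at $s=n$, so $|h_1-h_2|\le2e^{-cn/8}$ on all of $\Gamma_n$.

Write $g=w_1-w_2$ and $V_s=U_s^1-U_s^2$. The last bound and \eqref{eq:D} give
\[
|\widehat g(s)|\le2|\log(1+\widehat w_1)-\log(1+\widehat w_2)|\le C\sqrt\beta\,\|\zeta_1-\zeta_2\|_2+4e^{-cn/8}|s|^{-1}.
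\]
Moreover $(1+\widehat w_1)(\zeta_1-\zeta_2)=\eta^1_{n-1}-\eta^2_{n-1}-\zeta_2\widehat g$. The It\^o isometry and $\E[G(t)^2]\le e$ for $t\le\epsilon$ thus give
\[
\|\zeta_1-\zeta_2\|_2\le C\Big(\int_0^\epsilon|V_s(t)|^2dt\Big)^{1/2}+|\widehat g(s)| .
\]
For small $\beta$ the last term can be absorbed, and we arrive at
\begin{equation}\label{eq:key}
|\widehat g(s)|^2\le C\beta\int_0^\epsilon|V_s(t)|^2dt+Ce^{-cn/4}|s|^{-2},\qquad s\in\Gamma_n .
\end{equation}

\emph{Step 4: Plancherel's identity.}
Let $I_n=\int_0^\epsilon g(t)^2e^{-2nt}dt$. Then
\[
\int_\R|\widehat g(n+iy)|^2dy=2\pi I_n,\qquad \int_\R|V_{n+iy}(t)|^2dy\le2\pi I_n .
\]
By \eqref{eq:Us}, the part of the line $\re s=n$ outside $\Gamma_n$ contributes $O(e^{-\beta n/2})$ to the first integral. Integrating \eqref{eq:key} over $\Gamma_n$, we obtain
\[
I_n\le C\beta I_n+O(e^{-\beta n/2}).
\]
Fix $\beta$ with $C\beta\le1/2$. For $t<\min\{\epsilon,\beta/4\}$ we conclude that $\int_0^tg^2\le e^{2nt}I_n\to0$. Hence $u_1=u_2$ a.e. near $0$.
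\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Fix $T>0$ and $a\in L^\infty(0,T)$.
\begin{itemize}
\item[(i)] If $x_0\ne0$ and $u_1,u_2$ are distinct elements of $\cU$, then
\[
\limsup_{n\to\infty}\frac1n\log\left|\frac{m_n(x_0,u_1)}{m_n(x_0,u_2)}-1\right|=-\tau(u_1,u_2)>-T .
\]
When $\tau(u_1,u_2)>0$, this holds for any distinct $u_1,u_2\in L^1(0,T)$.
\item[(ii)] The moments of $\cS_{x_0}u(T)$, and hence its law, determine the pair $(x_0,u)$ in $(\R\setminus\{0\})\times\cU$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:norm} and Proposition \ref{prop:U}, it suffices to prove (i) in the normalized case. Since $N_n(u_i)=e^{o(n)}$, the claim is equivalent to \eqref{eq:rateN}, whose left-hand side is at most $0$. For $\tau(u_1,u_2)>0$ it is Corollary \ref{cor:rate}. For $\tau(u_1,u_2)=0$, Proposition \ref{prop:germ} shows that the left-hand side cannot be negative.

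For (ii), equation \eqref{eq:norm} and Lemma \ref{lem:basic} show that $x_0$ is the limit of $e^{-A(T)}(e^{-\lambda_nT}m_n(x_0,u))^{1/n}$ along the odd integers. The drift is then determined by (i).
\end{proof}

In \cite[Section 5]{AD}, convergence in distribution of the processes is deduced from weak convergence of the drifts. On bounded sets of $BV$ there is a strong converse, which uses only one time.

\begin{cor}
Let $x_0\ne0$ and $u\in\cU$, and let $(u_k)$ be bounded in $BV(0,T)$. If $\cS_{x_0}u_k(T)\to\cS_{x_0}u(T)$ in distribution, then $u_k\to u$ in $L^1(0,T)$.
\end{cor}

\begin{proof}
By Helly's theorem, every subsequence has a further subsequence converging in $L^1$ to some $\widetilde u\in BV$. By \eqref{eq:sol}, $\E|\cS_{x_0}u_k(T)-\cS_{x_0}\widetilde u(T)|\le C\|u_k-\widetilde u\|_{L^1}$. So $\widetilde u$ and $u$ have the same terminal law, and $\widetilde u=u$.
\end{proof}

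\begin{rmk}
For a deterministic $x_0\ne0$, we do not know whether uniqueness extends from $\cU$ to all of $L^1(0,T)$. By Theorem \ref{thm:nonlin}, applied to $X$ or $-X$, the difference of the drifts in a counterexample would take both signs in every neighbourhood of $0$. For $x_0=0$ we only have Theorem \ref{thm:nonlin}(b).
\end{rmk}

\section{The best deterministic drift for high moments}\label{sec:best}

Let $x_0\ne0$ and let $z$ be a stochastic drift satisfying the following hypothesis.
\begin{itemize}
\item[(\emph{H3})] The process $z$ is right-continuous and independent of $W$. The supremum norm and the total variation of its paths on $[0,T]$ are bounded by a deterministic constant.
\end{itemize}
To measure how well a deterministic drift reproduces the extreme values of $\cS_{x_0}z(T)$, we use the cost functional
\[
J_\infty[u]=\limsup_{n\to\infty}\frac1n\log\left|\frac{m_n(x_0,z)}{m_n(x_0,u)}-1\right| .
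\]
Uniqueness of a minimizer will follow from Theorem \ref{thm:main}. For existence we describe, up to $O(e^{-nT})$, all the moment sequences produced by drifts of bounded variation.

We work in the normalized case and take functions of bounded variation to be right-continuous. For a signed measure $\mu$ on $[0,\infty)$ and $k\ge0$, let $\|\mu\|_{(k)}=\int e^{-kt}|\mu|(dt)$. These norms are submultiplicative under convolution. We write $\exp_*\mu=\sum_{l\ge0}\mu^{*l}/l!$. The restriction of a convolution to $[0,h)$ depends only on the restrictions of its factors.

Given $u\in BV(0,T)$, let $w(t)=e^tu(t)$ on $[0,T)$ and $w=0$ elsewhere. Let $Dw$ be the derivative of $w$ on $\R$, including the atoms at $0$ and $T$. Define a random measure on $[0,2T]$ and a random number by
\[
\Theta_w(dt)=G(t)Dw(dt)-\tfrac14G(t/2)^2w(t/2)^2dt,\qquad
\kappa=\inf\{k\ge0:\ G(t)\le e^{2T+kt}\text{ on }[0,T]\}.
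\]
The law of the maximum of a Brownian motion with drift gives $\bP(\kappa>k)\le e^{-4Tk}$. Hence
\begin{equation}\label{eq:kappa}
\E[e^{2T\kappa}]<\infty,\qquad \|\Theta_w\|_{(\kappa)}\le e^{2T}|Dw|(\R)+\tfrac12e^{4T}\|w\|_{L^2}^2 .
\end{equation}
The second bound is deterministic, so $\|\exp_*\Theta_w\|_{(\kappa)}\le C$. Consequently the \emph{amplitude}
\[
\cA_w=\E\big[(\exp_*\Theta_w)|_{[0,T)}\big]
\]
is a finite signed measure, with $\cA_w(\{0\})=e^{w(0)}$.

\begin{prop}\label{prop:amp}
Uniformly for $u$ in bounded sets of $BV(0,T)$,
\[
N_n(u)=\int_{[0,T)}e^{-nt}\cA_w(dt)+O(e^{-nT}).
\]
\end{prop}

\begin{proof}
Let $X=\cS_1u$ and $\ell=e^{-2T}$. Condition at the first time $X$ hits $\ell$ and use Minkowski's inequality as in Lemma \ref{lem:basic}. Since $\varepsilon_n\le2\|u\|_{L^\infty}/(n-1)$, we get
\[
e^{-\lambda_nT}\,\E[|X(T)|^n;\ \min\nolimits_{[0,T]}X\le\ell]\le(\ell+\varepsilon_n)^n\le Ce^{-2nT}.
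\]
On the complementary event, Girsanov's theorem with the bounded kernel $u/(G\vee\ell)$ gives
\[
\E[X(T)^n;\ \min X>\ell]=\E\Big[G(T)^n\exp\Big(\int_0^T\frac uG\,dW-\frac12\int_0^T\frac{u^2}{G^2}\,dt\Big);\ \min G>\ell\Big].
\]
Put $\widetilde G(t)=e^{-t}/G(t)$. Then $u/G=w\widetilde G$ and $d\widetilde G=-\widetilde G\,dW$. After an integration by parts, the exponent equals
\[
\int_{[0,T]}\widetilde G\,Dw-\frac12\int_0^Tw^2\widetilde G^2dt .
\]
Under the density $e^{-\lambda_nT}G(T)^n$, the process $\widetilde G$ has the law that $e^{-nt}G(t)$ has under $\bP$. Therefore
\[
N_n(u)=\E\Big[\mathbf 1_{B_n}\exp\int e^{-nt}\Theta_w(dt)\Big]+O(e^{-2nT}),\qquad
B_n=\{G(t)<e^{2T+(n-1)t}\text{ on }[0,T]\}.
\]
On $B_n$ we have $\kappa\le n$, and the exponential is the Laplace transform of $\exp_*\Theta_w$ at $n$. The part of this transform over $[T,\infty)$ is at most $Ce^{(\kappa-n)T}$ in modulus. Outside $B_n$ we have $\kappa\ge n-1$, and the part over $[0,T)$ is at most $Ce^{(\kappa+1-n)T}$ in modulus. In both cases
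\[
\Big|\mathbf 1_{B_n}\exp\int e^{-nt}\Theta_w(dt)-\int_{[0,T)}e^{-nt}(\exp_*\Theta_w)(dt)\Big|\le Ce^{(\kappa+1-n)T}.
\]
Taking expectations and using \eqref{eq:kappa} completes the proof.
\end{proof}

\begin{prop}\label{prop:onto}
For every finite signed measure $\cA$ on $[0,T)$ with $\cA(\{0\})>0$, there is $w\in BV(0,T)$ such that $\cA_w=\cA$.
\end{prop}

\begin{proof}
Set $w_0=\log\cA(\{0\})$. The restriction of $\cA_w$ to $[0,h)$ depends only on $w|_{[0,h)}$, so we may construct $w$ from left to right.

First let $h$ be small and restrict all measures to $[0,h)$. Write $w(t)=w_0+\mu((0,t])$, with $\mu$ a measure on $(0,h)$, and $\Theta_w=w_0\delta_0+\Theta'_\mu$. Then $e^{-w_0}\cA_w=\delta_0+\mu+Q(\mu)$, where
\[
Q(\mu)=-\tfrac14e^{t/2}w(t/2)^2dt+\E[\exp_*\Theta'_\mu-\delta_0-\Theta'_\mu].
\]
Let $\|\cdot\|$ denote total variation, so that $\|\cdot\|\le e^{T\kappa}\|\cdot\|_{(\kappa)}$. For $\|\mu\|,\|\nu\|\le r\le1$ we have
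\[
\|\Theta'_\mu\|_{(\kappa)}\le C(r+h),\qquad \|\Theta'_\mu-\Theta'_\nu\|_{(\kappa)}\le C\|\mu-\nu\|,
\]
with $C$ depending only on $T$ and $w_0$. The exponential series and \eqref{eq:kappa} then give
\[
\|Q(0)\|\le Ch,\qquad \|Q(\mu)-Q(\nu)\|\le C(r+h)\|\mu-\nu\| .
\]
Choose $r$, and then $h$, so that $C(r+h)\le1/2$ and $e^{-w_0}|\cA|((0,h))+Ch\le r/2$. The map $\mu\mapsto e^{-w_0}\cA|_{(0,h)}-Q(\mu)$ is a contraction of the ball of radius $r$. Its fixed point solves the problem on $[0,h)$.

Suppose now that the problem is solved on $[0,h)$ for some $h<T$, and restrict all measures to $[0,h')$, where $h'=\min\{2h,T\}$. An extension of $w$ is specified by the measure $\nu=Dw|_{[h,h')}$. We have $\Theta_w=\Theta^0+G\nu$, where $\Theta^0$ is $\cF_h$-measurable and does not depend on $\nu$. Since $(G\nu)*(G\nu)$ vanishes on $[0,h')$, conditioning on $\cF_h$ gives
\[
\cA_w=\E[\exp_*\Theta^0]+\mathcal B*\nu,\qquad \mathcal B=\E[G(h)\exp_*\Theta^0].
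\]
The measure $\mathcal B$ is finite by \eqref{eq:kappa}, and $\mathcal B(\{0\})=e^{w_0}$. As $\|\mathcal B-e^{w_0}\delta_0\|_{(k)}\to0$ when $k\to\infty$, a Neumann series provides a convolution inverse of $\mathcal B$. The measure
\[
\nu=\mathcal B^{-1}*\big(\cA-\E[\exp_*\Theta^0]\big)
\]
vanishes on $[0,h)$ and solves the problem on $[0,h')$. Finitely many such steps reach $T$.
\end{proof}

\begin{thm}\label{thm:best}
Let $x_0\ne0$ and let (H3) hold. Then $J_\infty$ has a unique minimizer $\overline u$ over $\cU$. It has bounded variation and satisfies
\[
\frac{m_n(x_0,z)}{m_n(x_0,\overline u)}=1+O(e^{-nT}),\qquad \overline u(0+)=x_0\log\E\big[e^{z(0)/x_0}\big].
\]
Every other $u\in\cU$ has $J_\infty[u]=-\tau(u,\overline u)>-T$.
\end{thm}

\begin{proof}
By \eqref{eq:norm} we may consider the normalized case. Condition on $z$ and apply Proposition \ref{prop:amp}. This gives
\[
N_n(z)=\int_{[0,T)}e^{-nt}\cA(dt)+O(e^{-nT}),
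\]
where $\cA$ is the average of the amplitudes of the paths of $z$. In particular $\cA(\{0\})=\E[e^{z(0)}]>0$. Proposition \ref{prop:onto} provides $\overline u\in BV$ with amplitude $\cA$, and $\overline u(0+)=\log\cA(\{0\})$. Then $N_n(z)-N_n(\overline u)=O(e^{-nT})$ and $N_n(\overline u)\to\cA(\{0\})$, which proves the displayed statements and shows that $J_\infty[\overline u]\le-T$.

If $u\in\cU$ differs from $\overline u$, then $N_n(z)-N_n(u)=N_n(\overline u)-N_n(u)+O(e^{-nT})$. Since $\tau(u,\overline u)<T$ and $N_n(u)=e^{o(n)}$, Theorem \ref{thm:main} gives $J_\infty[u]=-\tau(u,\overline u)$.
\end{proof}

\begin{rmk}
If $z(0)$ is not almost surely constant, Jensen's inequality gives $\overline u(0+)\ne\E[z(0)]$. Hence $J_\infty[\E[z(\cdot)]]=0$. The drift that is optimal in mean square then has the largest value of $J_\infty$ on $\cU$.
\end{rmk}

\section{Examples}\label{sec:ex}

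\subsection{A stochastic drift shared by a population}
Let $x_0\ne0$ and let $z$ be a continuous semimartingale independent of $W$, for instance the independent geometric Brownian motion of \cite[Section 6.3]{AD}. The conditional law $\pi_T$ of $\cS_{x_0}z(T)$ given $z$ describes, at time $T$, a large population whose members receive the same input and have independent noises. Then \emph{the whole path of $z$ on $[0,T]$ is almost surely a Borel function of $\pi_T$}.

Indeed, $z\in\cU$ almost surely by Proposition \ref{prop:U}. The class $\cU$ is a countable union of closed subsets of $L^1(0,T)$. The map $u\mapsto\mathrm{Law}(\cS_{x_0}u(T))$ is continuous, and it is injective on $\cU$ by Theorem \ref{thm:main}. Its inverse is therefore Borel, by the Lusin--Souslin theorem.

\subsection{Space--time sources in evolution equations}
Let $\cL$ generate a strongly continuous semigroup $(P_t)$ of injective operators on a real separable Hilbert space $H$. The heat semigroup and the wave group are examples. Consider
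\[
dX(t)=[\cL X(t)+f(t)]dt+X(t)dW(t),\qquad X(0)=x_0\in H\setminus\{0\},
\]
where $f\in L^1(0,T;H)$ is deterministic and has bounded variation near $0$. Within this class, \emph{the law of $X(T)$ determines both $x_0$ and $f$}. Without the noise, the final state does not determine $f$ even when $H=\R$.

To see this, write the mild solution as
\[
X(T)=G(T)\Big(P_Tx_0+\int_0^T\frac{P_{T-t}f(t)}{G(t)}dt\Big).
\]
For $\varphi\in D(\cL^*)$, the variable $\langle X(T),\varphi\rangle$ has the form \eqref{eq:sol} with $a=0$, initial value $\langle P_Tx_0,\varphi\rangle$ and drift $\langle f(t),P^*_{T-t}\varphi\rangle$. This drift has bounded variation near $0$, because $t\mapsto P^*_{T-t}\varphi$ is Lipschitz. Given two pairs $(x_0,f)$ with the same terminal law, the vectors $\varphi\in D(\cL^*)$ for which both initial values are non-zero are dense in $H$. Applying Theorem \ref{thm:main} to a countable dense set of them, we find that the two pairs have the same $P_Tx_0$ and the same $P_{T-t}f(t)$ for almost every $t$. Injectivity of the semigroup concludes the argument.

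\subsection{Asian options}
Let $dZ=rZ\,dt+\varsigma(t)Z\,dW$, with $Z(0)>0$, $r$ and $T$ known. Suppose that the deterministic volatility $\varsigma$ is measurable, lies between two positive constants, and is real analytic on some closed interval $[T-\epsilon,T]$. European options of maturity $T$ determine only $\int_0^T\varsigma^2$. Let $I=\int_0^TZ(t)dt$. Within this class, \emph{the Asian call values $\E[(I-K)_+]$, for this one maturity and all large $K$, determine $\varsigma$ almost everywhere on $(0,T)$}.

Put $\Sigma(t)=\int_0^t\varsigma^2$ and $L=\Sigma(T)$, and define $k$ on $[0,L]$ by $k(\Sigma(t))=Z(0)e^{rt}/\varsigma(t)^2$. A time change shows that $I$ has the law of $\int_0^Lk(t)G(t)dt$. By time reversal, this is the law of $X(L)$, where $X=\cS_0u$ with $a=0$ and $u(t)=k(L-t)>0$. For $0<t'<t\le L$ we have $X(t)\ge X(t')G(t)/G(t')$, with independent factors. Hence Jensen's and Minkowski's inequalities give
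\[
\E[X(t')]^n\,e^{\lambda_n(t-t')}\le\E[X(t)^n]\le\|u\|_{L^1}^n\,e^{\lambda_nt}.
\]
Thus $X(t)$ is unbounded above for every $t>0$, and $\log\E[I^n]\sim n^2L/2$.

The call values determine the upper tail of $I$, and therefore $L$. Two volatilities with the same call values then give drifts on the same interval $[0,L]$, whose difference is analytic near $0$ and so has one sign there. By Theorem \ref{thm:nonlin}(b) they give the same function $k$. Finally, $\Sigma$ is determined by the identity $\int_0^{\Sigma(t)}k=Z(0)\int_0^te^{rt'}dt'$.

\appendix
\section{Proofs of Lemma \ref{lem:mik} and Proposition \ref{prop:U}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mik}]
We use Phragm\'en's classical formula. For $0<t<c$,
\[
\int_0^Lf(r)\big[1-\exp(-e^{n(t-r)})\big]dr=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{knt}\int_0^Lf(r)e^{-knr}dr .
\]
The right-hand side is at most $C(\exp(e^{-n(c-t)})-1)$ in modulus, so it tends to $0$. The left-hand side tends to $\int_0^tf$ by dominated convergence.
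\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:U}]
Linearity is clear, and the statements about Lipschitz multipliers and bounded variation follow by integration by parts. It remains to treat a continuous local martingale $M$ with $M(0)=0$. By stopping, we may suppose that $\langle M\rangle(T)\le B$ for a constant $B$. Apply \eqref{eq:bern} with $h(r)=e^{-iy_kr}$, $y_k=\sqrt k$ and $x^2=8B\log k$. The Borel--Cantelli lemma gives, almost surely,
\[
\sup_{t\le T}\Big|\int_0^te^{-iy_kr}dM(r)\Big|=O\big(\sqrt{\log y_k}\big).
\]
Since
\[
iy\int_0^tM(r)e^{-iyr}dr=\int_0^te^{-iyr}dM(r)-M(t)e^{-iyt},
\]
condition \eqref{eq:U} holds along the sequence $y_k$. The integral in \eqref{eq:U} is Lipschitz in $y$, uniformly in $t$, and $y_{k+1}-y_k\le1/y_k$. Hence \eqref{eq:U} holds as $y\to+\infty$ through all real values.
\end{proof}

\end{document}
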